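# On the Rank of the Two-Electron Integral Matrix and its Pivoted Cholesky Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cholesky decomposition of the two-electron integrals of $K$ orbitals is observed to need only $O(K)$ of the $K^2$ possible steps. We prove this and determine the worst-case dependence on the accuracy. For arbitrary real, normalized orbitals in $H^1(\mathbb R^3)$, the entrywise error drops to $\varepsilon\omega$ within $2K\varepsilon^{-1/2}$ steps, where $\omega^2/2$ is the mean kinetic energy of the orbitals. For primitive Gaussians of bounded polynomial degree, with arbitrary centres and with exponents differing by at most a factor $\kappa$, the number of steps is at most of order
$$K\min\{K,\ \kappa^{3/4}L^{3/2},\ (L/\log L)^3\},\qquad L=\log(1/\varepsilon).$$
For small $\varepsilon$, and up to the trivial bound $K^2$, both orders are optimal in the worst case among all approximations with positive semi-definite remainder. For a fixed trace error per orbital and arbitrary orbitals, the usual pivot rule can require of order $K^{3/2}$ steps, whereas $O(K)$ steps of the trace-minimizing rule always suffice.

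## 1. Introduction

Electronic structure calculations start from orbitals $\varphi_1,\dots,\varphi_K\in H^1(\mathbb R^3)$, which we take to be real and normalized in $L^2(\mathbb R^3)$. In terms of the Coulomb inner product
$$(f,g)_C:=\int_{\mathbb R^3}\int_{\mathbb R^3}\frac{f(x)g(y)}{|x-y|}\,dx\,dy,$$
the two-electron integrals form the positive semi-definite matrix
$$V=[V_{ij,kl}]\in\mathbb R^{K^2\times K^2},\qquad V_{ij,kl}:=(\varphi_i\varphi_j,\varphi_k\varphi_l)_C .$$
Beebe and Linderberg [1] noticed in 1977 that the numerical rank of $V$ is a small multiple of $K$. Many programs now rely on this observation [6, 13].

Harbrecht, Peters and Schneider [8, Sect. 4.3] argue that the rank $O(K)$ is plausible, and that the pivoted Cholesky decomposition should attain it with control of the trace error. Their convergence theorem does not yield this, since it assumes eigenvalues which decay faster than $4^{-m}$ uniformly in the size of the matrix. Later convergence results [3, 5, 7] need much less. They still take the decay of eigenvalues or widths as an input, and for $V$ that decay is the unknown.

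To state the problem precisely, set
$$\omega:=\Big(\frac1K\sum_{i=1}^K\|\nabla\varphi_i\|_{L^2}^2\Big)^{1/2}.$$
A dilation of the orbitals multiplies $V$ and $\omega$ by the same factor, and $\omega$ stays bounded when a molecule grows within a fixed atomic basis set. We call a symmetric matrix $W$ *admissible* if $V-W$ is positive semi-definite. This covers Cholesky decompositions with any pivots, truncated eigenvalue decompositions, and density fitting in the Coulomb metric with any auxiliary basis. We consider the two error criteria
$$\max_{i,j}\,(V-W)_{ij,ij}\le\varepsilon\omega, \tag{D}$$
$$\operatorname{trace}(V-W)\le\varepsilon K\omega. \tag{T}$$
The first is customary in chemistry and bounds every entry of $V-W$. The second is the criterion of [8], taken per orbital. Our results are as follows.

1. All orbitals satisfy $\operatorname{trace}V^{1/2}\le2K\sqrt\omega$. No locality, orthogonality or additional smoothness is required. Consequently, pivoting on the largest diagonal entry meets (D) within $2K\varepsilon^{-1/2}$ steps (Thm. 3.2).

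2. This pivot rule meets (T) within $2K^{3/2}\varepsilon^{-1/2}$ steps. The trace-minimizing rule, which [8] formulates but sets aside because of its cost, needs at most $4K/\varepsilon$ steps. For small $\varepsilon$, these bounds and the previous one are sharp up to constants until they reach $K^2$ (Thm. 3.3).

3. For primitive Gaussians of bounded degree and exponent ratio at most $\kappa$, the worst-case rank under (D) is, for small $\varepsilon$, of exact order $K\min\{K,\Lambda(\log(1/\varepsilon),\kappa)\}$, where
$$\Lambda(L,\kappa):=\min\big\{\kappa^{3/4}L^{3/2},\ (L/\log L)^3\big\}. \tag{1.1}$$
The usual pivot rule attains this order without any assumption on the centres. It does so under (T) as well, provided that only boundedly many Gaussians of similar width lie at the same place (Thms. 4.2 and 4.3).

4. For orthonormal orbitals, a rank $O(K/\varepsilon)$ suffices to reproduce all eigenvalues of the discretized many-electron Hamiltonian up to $\varepsilon K\omega$. We also bound the rank of tensor hypercontraction (Section 5).

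The classical explanation of the rank $O(K)$ is integral screening [9]. For Gaussians with bounded density of centres and a fixed smallest exponent, only $O(K\log^{3/2}(1/\varepsilon))$ products are significant. The constant grows with the number of functions inside the most diffuse one, and the argument gives nothing for delocalized orbitals. A growth like $K|\log\varepsilon|$ has been reported from experiments, see [11, 12]. Theorem 4.3 shows that it cannot hold in general, even for well-conditioned bases with a single exponent.

The closest mathematical work we know is due to Lu and Steinerberger [16] and to Lu, Sogge and Steinerberger [15]. They approximate products of the first $K$ eigenfunctions of a fixed smooth elliptic operator on a bounded domain or compact manifold. Their constants depend on the operator and the domain, so their results concern a different limit and neither imply nor follow from ours. For the more restrictive canonical polyadic format, an almost quadratic lower bound is given in [18].

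Section 2 collects three facts on Gram matrices. Section 3 treats arbitrary orbitals, Section 4 treats Gaussians, and Section 5 contains the applications. All statements refer to exact arithmetic.

We write $a\lesssim b$ if $a\le Cb$, with a constant that depends at most on the bound $\ell$ for the polynomial degree of the Gaussians. The symbols $\gtrsim$ and $\sim$ have the corresponding meanings. The sum of the singular values is denoted by $\|\cdot\|_*$, and the Frobenius norm by $\|\cdot\|_F$.

## 2. Cholesky decomposition for Gram matrices

Let $A$ be the Gram matrix of vectors $f_1,\dots,f_n$ in a real Hilbert space. Thus $A=F^*F$, where $F$ maps the $i$-th unit vector to $f_i$.

A Cholesky decomposition with pivots $\pi_1,\pi_2,\dots$ amounts to the Gram–Schmidt process for $f_{\pi_1},f_{\pi_2},\dots$. Let $e_1,e_2,\dots$ be the resulting orthonormal vectors, and let $\Pi_m$ project onto the first $m$ of them. The approximation $A_m$ after $m$ steps is the Gram matrix of the $\Pi_mf_i$. The remainder $E_m=A-A_m$ is the Gram matrix of the $(I-\Pi_m)f_i$. The $m$-th pivot element is
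$$p_m:=(E_{m-1})_{\pi_m,\pi_m}=(f_{\pi_m},e_m)^2,$$
and we put $p_m=0$ once the remainder has vanished.

We use three pivot rules. The *diagonal rule* selects a largest diagonal entry of $E_{m-1}$, so that $p_1\ge p_2\ge\cdots$. The *trace rule* minimizes $\operatorname{trace}E_m$. The *random rule* of [2] draws the pivot with probability proportional to the diagonal of $E_{m-1}$. Ties may be broken arbitrarily.

The second part of the following lemma combines the averaging identity for the random rule [2] with a recursion familiar from greedy approximation [4].

**Lemma 2.1.** *Let $\operatorname{trace}A^{1/2}\le B$. Then $\sum_k\sqrt{p_k}\le B$ for every choice of pivots. The trace rule satisfies*
$$\operatorname{trace}E_m\le B^2/(m+1),$$
*and the random rule satisfies this bound in expectation.*

*Proof.* The numbers $\sqrt{p_k}=(f_{\pi_k},e_k)$ are diagonal entries of $F$ with respect to two orthonormal systems. Their sum is therefore at most $\|F\|_*=\operatorname{trace}A^{1/2}$.

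Let $E=E_m$ and $t=\operatorname{trace}E>0$. The pivot $i$ reduces the trace by $(E^2)_{ii}/E_{ii}$. The average of these reductions with weights $E_{ii}/t$ is $\operatorname{trace}(E^2)/t$. Since $0\le E\le A$, Hölder's inequality for the eigenvalues gives
$$t^3\le(\operatorname{trace}E^{1/2})^2\operatorname{trace}E^2\le B^2\operatorname{trace}E^2 .$$
Hence the average reduction is at least $t^2/B^2$.

For the trace rule, $x_m:=B^{-2}\operatorname{trace}E_m$ thus satisfies $x_0\le1$ and
$$x_{m+1}\le x_m-x_m^2\le x_m/(1+x_m).$$
This yields $x_m\le1/(m+1)$. For the random rule, Jensen's inequality gives the same recursion for the expectations. ∎

The next lemma is the determinant estimate of DeVore, Petrova and Wojtaszczyk [3]. We include its short proof.

**Lemma 2.2.** *Let $r\ge1$, and let all $f_i$ lie within distance $\eta$ of a subspace of dimension at most $r$. Then the diagonal rule satisfies $p_{s+2r}\le2\eta\sqrt{p_{s+1}}$ for all $s\ge0$.*

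*Proof.* Applying $I-\Pi_s$ reduces the claim to $s=0$. We may assume $p_{2r}>0$. The matrix $G=[(f_{\pi_k},e_l)]_{k,l\le2r}$ is triangular with diagonal entries $\sqrt{p_k}$. Its rows have length at most $\sqrt{p_1}$ and lie within distance $\eta$ of a subspace of dimension $r$. Its singular values therefore satisfy
$$\sum_{k\le r}\sigma_k^2\le2rp_1,\qquad\sum_{k>r}\sigma_k^2\le2r\eta^2 .$$
The inequality of the arithmetic and geometric means gives $p_{2r}^{2r}\le(\det G)^2\le(2p_1)^r(2\eta^2)^r$. ∎

All our lower bounds rest on the following observation.

**Lemma 2.3.** *Let $A$ have a principal submatrix of order $n$ with all eigenvalues at least $\lambda$. If $A-W$ is positive semi-definite and $\operatorname{rank}W\le n/2$, then*
$$\operatorname{trace}(A-W)\ge n\lambda/2,\qquad\max_i(A-W)_{ii}\ge\lambda/2 .$$

*Proof.* The corresponding submatrix of $W$ has a kernel of dimension at least $n/2$. On unit vectors in this kernel, the quadratic form of $A-W$ is at least $\lambda$. The $n$ corresponding diagonal entries of $A-W$ thus sum to at least $n\lambda/2$. ∎

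## 3. Low-rank approximation for arbitrary orbitals

Let $\mathcal C$ be the Hilbert space with inner product $(\cdot,\cdot)_C$. By the Hardy–Littlewood–Sobolev inequality, $L^{6/5}(\mathbb R^3)$ embeds continuously into $\mathcal C$. With $\hat f(\xi)=\int f(x)e^{-\mathrm i\xi\cdot x}dx$, we have
$$\|f\|_C^2=\frac1{2\pi^2}\int_{\mathbb R^3}\frac{|\hat f(\xi)|^2}{|\xi|^2}\,d\xi. \tag{3.1}$$
Since the Coulomb kernel is positive, $|f|\le g$ implies $\|f\|_C\le\|g\|_C$. Moreover, the Riemann–Lebesgue lemma gives
$$(f,g(\cdot-y))_C\to0\quad\text{as }|y|\to\infty. \tag{3.2}$$

The basic idea is to represent all $K^2$ products at once, as a single average whose weight is only $O(K)$.

**Lemma 3.1.** *Set $B:=2K\sqrt\omega$. There are a random unit vector $h\in\mathcal C$ and a random symmetric matrix $M\in\mathbb R^{K\times K}$, with $\operatorname{rank}M\le2$ and $\|M\|_*\le1$, such that*
$$\varphi_i\varphi_j=B\,\mathbb E[M_{ij}h]\qquad\text{for all }i,j. \tag{3.3}$$

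*Proof.* Let $\theta=2\omega$ and $Y(x)=e^{-\theta|x|}/(4\pi|x|)$, so that $\hat Y(\xi)=(\theta^2+|\xi|^2)^{-1}$. Put $Y_0=\theta^2Y$ and $Y_k=-\partial_kY$ for $k=1,2,3$. These functions belong to $L^1\cap L^{6/5}$, and (3.1) gives
$$\|Y_0\|_C^2=\frac2\pi\int_0^\infty\frac{\theta^4\,dt}{(\theta^2+t^2)^2}=\omega,\qquad
\|Y_k\|_C^2=\frac2{3\pi}\int_0^\infty\frac{t^2\,dt}{(\theta^2+t^2)^2}=\frac1{12\omega}.$$
Let $\Phi=(\varphi_1,\dots,\varphi_K)^T$ and
$$M_0=\Phi\Phi^T,\qquad M_k=\partial_kM_0=(\partial_k\Phi)\Phi^T+\Phi(\partial_k\Phi)^T .$$
These matrices are symmetric, integrable and of rank at most two. Since $(\theta^2-\Delta)Y=\delta$, we have
$$\Phi\Phi^T=\sum_{k=0}^3\int_{\mathbb R^3}M_k(y)\,Y_k(\cdot-y)\,dy .$$
Entrywise, these are Bochner integrals in $L^{6/5}$ and hence in $\mathcal C$.

We have $\int\|M_0\|_*\,dy=K$, and the Cauchy–Schwarz inequality yields
$$\sum_{k=1}^3\int\|M_k\|_*\,dy\le2\sum_{k=1}^3\int|\Phi|\,|\partial_k\Phi|\,dy\le2\sqrt3\,K\omega .$$
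Consequently,
$$B':=\sum_{k=0}^3\|Y_k\|_C\int\|M_k\|_*\,dy\le K\sqrt\omega+\frac{2\sqrt3\,K\omega}{\sqrt{12\omega}}=B .$$
Draw $(k,y)$ with density $\|Y_k\|_C\|M_k(y)\|_*/B'$. Then (3.3) holds with
$$h=\frac{Y_k(\cdot-y)}{\|Y_k\|_C},\qquad M=\frac{B'}{B}\,\frac{M_k(y)}{\|M_k(y)\|_*}.\qquad∎$$

**Theorem 3.2.** *Any real, normalized orbitals $\varphi_1,\dots,\varphi_K\in H^1(\mathbb R^3)$ satisfy*
$$\operatorname{trace}V^{1/2}\le2K\sqrt\omega. \tag{3.4}$$
*For every $\varepsilon>0$, the following statements hold.*

1. *The diagonal rule satisfies $p_m\le4K^2\omega/m^2$ and meets* (D) *within $2K\varepsilon^{-1/2}$ steps.*
2. *The trace rule meets* (T) *within $4K/\varepsilon$ steps. After $\lfloor4K/\varepsilon\rfloor$ steps of the random rule,* (T) *holds in expectation.*
3. *The diagonal rule meets* (T) *within $2K^{3/2}\varepsilon^{-1/2}$ steps.*

*Proof.* By (3.3), the factor $F$ in $V=F^*F$ is $B$ times an average of rank-one operators of norm $\|M\|_F\|h\|_C\le1$. This proves (3.4).

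For the diagonal rule, Lemma 2.1 gives $m\sqrt{p_m}\le B$. An $m$-th step is needed for (D) only if $p_m>\varepsilon\omega$, which proves the first statement. The second is immediate from Lemma 2.1. The third follows from the first with $\varepsilon/K$ in place of $\varepsilon$, as there are $K^2$ diagonal entries. ∎

By Lemma 2.1, the bound $2K\varepsilon^{-1/2}$ holds in fact for every rule which accepts only pivot elements above $\varepsilon\omega$. We next show that none of the three orders can be improved.

**Theorem 3.3.** *There is an absolute constant $c>0$ such that, for all $K\ge6$ and $0<\varepsilon\le c$, each of the following occurs for some orthonormal orbitals in $C_c^\infty(\mathbb R^3)$.*

1. *Every admissible $W$ satisfying* (D) *has rank at least $c\min\{K^2,K\varepsilon^{-1/2}\}$.*
2. *Every admissible $W$ satisfying* (T) *has rank at least $c\min\{K^2,K/\varepsilon\}$.*
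3. *The diagonal rule needs at least $c\min\{K^2,K^{3/2}\varepsilon^{-1/2}\}$ steps to meet* (T).

*Proof.* Fix $L^2$-orthonormal functions $u,v\in C_c^\infty$ with $uv\ne0$. Put
$$\omega_0=\max\{\|\nabla u\|_{L^2},\|\nabla v\|_{L^2}\},\qquad c_0=\|uv\|_C^2/8,\qquad c_1=\|u^2\|_C^2 .$$
For integers $1\le d<n/2$, choose widely separated sites $y_{i,s}$, where $i\in\mathbb Z/n\mathbb Z$ and $1\le s\le d$. Define
$$\varphi_i=\frac1{\sqrt{2d}}\sum_{s=1}^d\big[u(\cdot-y_{i,s})+v(\cdot-y_{i-s,s})\big].$$
These functions are orthonormal and satisfy $\|\nabla\varphi_i\|_{L^2}\le\omega_0$. The orbitals $\varphi_i$ and $\varphi_{i+s}$ share exactly one site, so
$$\varphi_i\varphi_{i+s}=\frac1{2d}(uv)(\cdot-y_{i,s}).$$
By (3.2), the Gram matrix of these $nd$ products has all eigenvalues at least $c_0/d^2$ if the sites are far enough apart. By Lemma 2.3, every admissible $W$ of rank at most $nd/2$ satisfies
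$$\max_{i,j}(V-W)_{ij,ij}\ge\frac{c_0}{2d^2},\qquad\operatorname{trace}(V-W)\ge\frac{c_0n}{2d}. \tag{3.5}$$
This remains true if further orbitals are added.

For the first claim, take $n=K$ and the largest $d<K/2$ with $c_0/(2d^2)>\varepsilon\omega_0$. For the second, take the largest $d<K/2$ with $c_0/(2d)>\varepsilon\omega_0$.

For the third claim, let $n'$ be the power of two with $K/4<n'\le K/2$, and use the above orbitals with $n=K-n'$. Set $\beta=16\omega_0\varepsilon/c_1$, which is at most one if $c$ is small, and let $b(x)=\beta^{3/2}u(\beta x)$. With a Hadamard matrix $U\in\{\pm1\}^{n'\times n'}$, define a second group of orbitals by
$$\psi_i=\frac1{\sqrt{n'}}\sum_{t=1}^{n'}U_{it}\,b(\cdot-z_t),\qquad i=1,\dots,n' .$$
For widely separated $z_t$, they are orthonormal and satisfy $\|\nabla\psi_i\|_{L^2}\le\omega_0$. Moreover,
$$\psi_i\psi_j=\frac1{n'}\sum_tU_{it}U_{jt}\,b^2(\cdot-z_t),\qquad\|b^2\|_C^2=c_1\beta .$$
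By (3.2), we can thus arrange that
$$\frac{c_1\beta}{2n'}\le\|\psi_i\psi_j\|_C^2\le\frac{2c_1\beta}{n'}\qquad\text{for all }i,j .$$
Now move the second group far away from the first. Then the mixed products vanish. By (3.2), each $\psi_i\psi_j$ has squared distance at least $c_1\beta/(4n')$ from the span of all products of the first group.

Let $d<n/2$ be maximal with $c_0/(2d^2)>2c_1\beta/n'$. Then $d\sim\min\{K,(K/\varepsilon)^{1/2}\}$. By (3.5), the diagonal rule takes its first $\lfloor nd/2\rfloor$ pivots from the first group. Throughout these steps, the trace of the remainder is at least
$$(n')^2\,\frac{c_1\beta}{4n'}>\frac{c_1\beta K}{16}=\varepsilon K\omega_0\ge\varepsilon K\omega.\qquad∎$$

**Remark 3.4.** For fixed small $\varepsilon$, the diagonal rule can thus exceed the optimal rank under (T) by a factor of order $\sqrt K$. The random rule avoids this loss in expectation, and it too needs only the diagonal and the pivot columns of $V$.

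## 4. Low-rank approximation for Gaussian orbitals

In this section, the orbitals are normalized primitive Gaussians
$$\varphi_i(x)=\alpha_i^{3/4}P_i\big(\sqrt{\alpha_i}\,(x-R_i)\big)\,e^{-\alpha_i|x-R_i|^2}, \tag{4.1}$$
where the $P_i$ are real polynomials of degree at most $\ell$. The centres $R_i\in\mathbb R^3$ are arbitrary and may coincide. We assume $\alpha_1\ge\dots\ge\alpha_K>0$ and $\alpha_1/\alpha_K\le\kappa$.

Equivalence of norms in finite dimensions shows that the coefficients of $P_i$ are bounded and that $\|\nabla\varphi_i\|_{L^2}^2\sim\alpha_i$. Hence $\sum_i\alpha_i\sim K\omega^2$, and the entire extension of $\varphi_i$ satisfies
$$|\varphi_i(x+\mathrm iy)|\lesssim\alpha_i^{3/4}\exp\big(-\tfrac12\alpha_i|x-R_i|^2+2\alpha_i|y|^2\big). \tag{4.2}$$
Since $|x-R_i|^2+|x-R_j|^2\ge\frac12|R_i-R_j|^2$, we obtain for $i\le j$ and real $x$
$$|\varphi_i\varphi_j(x)|\lesssim(\alpha_i\alpha_j)^{3/4}\exp\big(-\tfrac14\alpha_i|x-R_i|^2-\tfrac18\alpha_j|R_i-R_j|^2\big). \tag{4.3}$$
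We shall measure pointwise errors against the envelopes
$$\chi_i(x):=\omega^{1/2}\alpha_i^{5/4}e^{-\alpha_i|x-R_i|^2/8},$$
which satisfy $\|\chi_i\|_C\sim\sqrt\omega$ by scaling. Note also that the function (1.1) increases with $L\ge3$, and that $\Lambda(tL,\kappa)\le t^3\Lambda(L,\kappa)$ for $t\ge1$.

**Lemma 4.1.** *For every $L\ge3$, there are a space of functions $X$ with $\dim X\lesssim K\Lambda(L,\kappa)$ and elements $f_{ij}\in X$ such that*
$$|\varphi_i\varphi_j(x)-f_{ij}(x)|\lesssim e^{-L}\chi_i(x)\qquad\text{for all }x\in\mathbb R^3,\ i\le j .$$

*Proof.* By dilation, assume $\omega=1$. For $k\in\mathbb Z$, put
$$I_k=\{i:4^k\le\alpha_i<4^{k+1}\},\qquad L_k=L+\max\{k,0\}.$$
Since $\sum_i\alpha_i\lesssim K$, we have
$$\sum_k|I_k|\,(L_k/L)^3\lesssim\sum_i(1+\alpha_i)\lesssim K. \tag{4.4}$$
Consider $i\le j$ with $i\in I_k$ and $j\in I_{k-s}$, where $s\ge0$. As $e^{-L_k}\alpha_i^{1/4}\lesssim e^{-L}$, it suffices to achieve
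$$|\varphi_i\varphi_j(x)-f_{ij}(x)|\lesssim e^{-L_k}\alpha_i^{3/2}e^{-\alpha_i|x-R_i|^2/8}. \tag{4.5}$$
We use Cauchy's estimate in the following form. Suppose that $g$ is entire and $|g(z+t(x-z))|\le G$ for all complex $|t|\le r$, where $r\ge2$. Then the Taylor polynomial of $g$ at $z$ of total degree $d$ differs from $g(x)$ by at most $Gr^{-d}$.

*Step 1: comparable widths.* Fix $k$ and $s$ with $2^s\le12L$. Both sides of (4.5) scale alike, so within this step we may dilate such that $1\le\alpha_i<4$ and $\alpha_j\ge4^{-s}$, keeping the number $L_k$ unchanged. Let $\rho=3\sqrt{L_k}$. Partition space into large cubes of side $2^s\rho$, and each of them into $8^s$ small cubes of side $\rho$.

If $R_i$ and $R_j$ lie in large cubes which do not touch, then $\alpha_j|R_i-R_j|^2\ge9L_k$. By (4.3), the choice $f_{ij}=0$ satisfies (4.5).

Next let $R_i$ lie in a small cube with centre $z$, and let $D$ be the ball of radius $2\rho$ about $z$. Outside $D$ we have $|x-R_i|\ge\rho$, so (4.3) shows that the value zero again satisfies (4.5). For $x\in D$ and $|t|\le2$, estimate (4.2) gives
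$$|(\varphi_i\varphi_j)(z+t(x-z))|\lesssim e^{256\rho^2}.$$
On $D$ we also have $e^{-\alpha_i|x-R_i|^2/8}\ge e^{-5\rho^2}$. A Taylor polynomial of some degree $d\sim L_k$ therefore satisfies (4.5) on $D$. Thus the polynomials of degree at most $d$, cut off outside $D$, serve all pairs with $R_i$ in this small cube. They form a space of dimension $\lesssim L_k^3$.

Now let $Q,Q'$ be large cubes which touch or coincide. Suppose that $Q$ contains $n$ centres of class $I_k$ and that $Q'$ contains $n'$ centres of class $I_{k-s}$. We add to $X$ either the corresponding products themselves or the polynomial spaces of all small cubes in $Q$, whichever has the smaller dimension. Up to a constant, this dimension is at most
$$\min\{nn',\,8^sL_k^3\}\le\big(nn'\,8^sL_k^3\big)^{1/2}\le(n+n')(2^sL_k)^{3/2}.$$
Each cube has 27 neighbours, itself included. The cost of the two classes is therefore $\lesssim(|I_k|+|I_{k-s}|)(2^sL_k)^{3/2}$. Since $L_k\le L_{k-s}+s\lesssim L_{k-s}$, summation over $k$ by (4.4) bounds the cost of all pairs with this value of $s$ by a multiple of
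$$K(2^sL)^{3/2}. \tag{4.6}$$

*Step 2: very different widths.* Let $2^s>12\sqrt L$, so that $\alpha_j\le\alpha_i/(36L)$. For $|t|\le r:=2\sqrt L$, estimate (4.2) gives
$$|\varphi_j(R_i+t(x-R_i))|\lesssim\alpha_i^{3/4}e^{\alpha_i|x-R_i|^2/4}.$$
Let $f_{ij}$ be $\varphi_i$ times the Taylor polynomial of $\varphi_j$ at $R_i$ of degree $d=\lceil L_k/\log r\rceil$. Then
$$|\varphi_i\varphi_j(x)-f_{ij}(x)|\lesssim r^{-d}\alpha_i^{3/2}e^{-\alpha_i|x-R_i|^2/4},$$
which implies (4.5). For fixed $i$, these functions lie in a space of dimension $\lesssim(L_k/\log L)^3$. By (4.4), the total cost is $\lesssim K(L/\log L)^3$.

*Step 3: conclusion.* Suppose first that $\Lambda(L,\kappa)=\kappa^{3/4}L^{3/2}$. Then $\kappa\le L^2$, and every pair has $2^s\le2\sqrt\kappa\le2L$. We treat all pairs by Step 1. Summing (4.6) over $s$ gives $\dim X\lesssim K\kappa^{3/4}L^{3/2}$.

Otherwise we use Step 1 for $2^s\le12\sqrt L$ and Step 2 for the remaining pairs. This gives
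$$\dim X\lesssim KL^{9/4}+K(L/\log L)^3\lesssim K(L/\log L)^3.\qquad∎$$

For the trace criterion, we need the number of Gaussians of similar width at one place,
$$\nu:=\max_i\#\{j:\ \alpha_i/4\le\alpha_j\le4\alpha_i,\ \ \alpha_i|R_i-R_j|^2\le1\}.$$
It is always at most $K$. It is bounded independently of $K$ for a fixed atomic basis set on uniformly separated nuclei.

**Theorem 4.2.** *For the Gaussians* (4.1) *and $0<\varepsilon\le e^{-3}$, the diagonal rule meets* (D) *after*
$$m\lesssim K\min\{K,\ \Lambda(\log(1/\varepsilon),\kappa)\}$$
*steps. It meets* (T) *after $m\lesssim K\min\{K,\Lambda(\log(\nu/\varepsilon),\kappa)\}$ steps. The constants depend only on $\ell$.*

*Proof.* The bound $K^2$ is trivial. Apply Lemma 4.1 with $L=\log(1/\varepsilon)+C$, where $C$ is sufficiently large. Then all products lie within Coulomb distance $\eta=\varepsilon\sqrt\omega/4$ of a space of dimension $r\lesssim K\Lambda(\log(1/\varepsilon),\kappa)$. Theorem 3.2 gives $p_{K+1}\le4\omega$. By Lemma 2.2,
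$$p_{K+2r}\le4\eta\sqrt\omega=\varepsilon\omega,$$
which proves the first assertion.

For $i\le j$, estimate (4.3) implies
$$\|\varphi_i\varphi_j\|_C\lesssim\alpha_i^{1/4}(\alpha_j/\alpha_i)^{3/4}e^{-\alpha_j|R_i-R_j|^2/8}.$$
A cube of side $2^{-k-2}$ contains at most $\nu$ centres of class $I_k$. For fixed $i$, the exponentials thus sum to $\lesssim\nu$ over each class. Summing the geometric series over the classes and using Jensen's inequality, we find
$$\sum_{i,j}\|\varphi_i\varphi_j\|_C\lesssim\nu\sum_i\alpha_i^{1/4}\lesssim\nu K\sqrt\omega .$$
Suppose that (D) holds with $\delta$ in place of $\varepsilon$. The $(i,j)$-th diagonal entry of the remainder is then at most
$$\min\{\delta\omega,\|\varphi_i\varphi_j\|_C^2\}\le\sqrt{\delta\omega}\,\|\varphi_i\varphi_j\|_C .$$
Hence the trace is $\lesssim\sqrt\delta\,\nu K\omega$. Taking for $\delta$ a small multiple of $(\varepsilon/\nu)^2$ completes the proof. ∎

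All three regimes of this bound are necessary. To show this, we interlace two lattices of slightly different spacings, so that no two mixed products have the same centre.

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. For all $K\ge2$, $\kappa\ge1$ and $0<\varepsilon\le c$, there are $K$ Gaussians* (4.1) *with $\ell=0$ and exponent ratio at most $\kappa$ such that every admissible $W$ satisfying* (D) *or* (T) *has*
$$\operatorname{rank}W\ge cK\min\{K,\ \Lambda(\log(1/\varepsilon),\kappa)\}.$$
*For $\kappa=1$, their overlap matrix $[(\varphi_i,\varphi_j)_{L^2}]$ can be taken to have its spectrum in $[\frac12,\frac32]$.*

*Proof. Step 1: one cluster.* Let $N,q\ge1$ be integers and $J=\{0,\dots,N-1\}^3$. Put
$$\vartheta=\frac{4N}{4qN+1},\qquad H=H_0\,q^{1/4},$$
where $H_0\ge1$ is an absolute constant. For $u,v\in J$, let $g_u$ and $g'_v$ be the normalized Gaussians with exponents $1$ and $1/q$ and with centres
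$$R_u=Hu,\qquad R'_v=H\big(q\vartheta v+\tfrac12(1,1,1)\big).$$
Each coordinate of $R'_v/H-v$ lies in $(\frac14,\frac12]$. Hence the $2N^3$ centres are at least $H/4$ apart, and they lie in $[0,HN]^3$.

Two Gaussians of exponent one at distance $t$ have overlap $e^{-t^2/2}$. We fix $H_0$ so large that, for any $H_0/4$-separated family of them, the off-diagonal row sums of the overlap matrix are at most $1/2$. This will give the last assertion.

With $\gamma=1+1/q\in(1,2]$, the Gaussian product formula reads
$$g_ug'_v(x)=w_{uv}\exp\Big(-\gamma\Big|x-x_0-\frac H\gamma(u+\vartheta v)\Big|^2\Big),$$
where $x_0$ does not depend on $u,v$ and
$$w_{uv}=(2/\pi)^{3/2}q^{-3/4}e^{-|R_u-R'_v|^2/(q+1)}\gtrsim q^{-3/4}e^{-3H^2N^2/q}. \tag{4.7}$$

*Step 2: independence of the products.* For $f=\sum_{u,v}y_{uv}\,g_ug'_v$, we have
$$|\hat f(\xi)|=(\pi/\gamma)^{3/2}e^{-|\xi|^2/(4\gamma)}\,|T(H\xi/\gamma)|,\qquad
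T(\zeta):=\sum_{u,v}y_{uv}w_{uv}\,e^{-\mathrm i(u+\vartheta v)\cdot\zeta}.$$
Restrict the integral (3.1) to $H\xi/\gamma\in[0,2\pi N]^3$. There $|\xi|^2\le48\pi^2N^2/H^2$. Since $|\xi|^{-2}e^{-|\xi|^2/(2\gamma)}\ge e^{-2|\xi|^2}$, we get
$$\|f\|_C^2\gtrsim H^{-3}e^{-96\pi^2N^2/H^2}\int_{[0,2\pi N]^3}|T(\zeta)|^2\,d\zeta. \tag{4.8}$$
Write $\zeta=\theta+2\pi l$ with $\theta\in[0,2\pi)^3$ and $l\in J$. Then
$$T(\theta+2\pi l)=\sum_{v\in J}e^{-2\pi\mathrm i\vartheta v\cdot l}\,T_v(\theta),\qquad
T_v(\theta):=e^{-\mathrm i\vartheta v\cdot\theta}\sum_{u\in J}y_{uv}w_{uv}e^{-\mathrm iu\cdot\theta}.$$
The matrix of this relation is $Z\otimes Z\otimes Z$, where $Z$ is the $N\times N$ Vandermonde matrix with nodes $e^{-2\pi\mathrm i\vartheta t}$, $0\le t<N$.

As $4N$ and $4qN+1$ are coprime, these nodes are distinct $(4qN+1)$-th roots of unity. Their mutual distances are thus at least $4/(5qN)$. The coefficients of each Lagrange polynomial for these nodes therefore have absolute sum at most $(3qN)^{N-1}$. These coefficients are the entries of $Z^{-1}$, so $\|Z^{-1}\|_2\le(3qN)^N$. Parseval's identity for the $T_v$ now gives
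$$\int_{[0,2\pi N]^3}|T|^2\,d\zeta\ge(2\pi)^3(3qN)^{-6N}\sum_{u,v}y_{uv}^2w_{uv}^2. \tag{4.9}$$
Combine (4.7)–(4.9) and insert $H=H_0q^{1/4}$. With an absolute constant $C_1\ge1$, the smallest eigenvalue $\lambda$ of the Gram matrix of the $N^6$ products $g_ug'_v$ satisfies
$$\lambda\ge\exp\Big(-C_1\Big[\frac{N^2}{\sqrt q}+N\log(3qN)\Big]\Big). \tag{4.10}$$

*Step 3: choice of the parameters.* Let $L=\log(1/\varepsilon)\ge3$ and $c_2=1/(12C_1)$. Choose
$$q=\lfloor\min\{\kappa,L^2\}\rfloor,\qquad N=\big\lfloor\min\{(K/2)^{1/3},\ c_2\Lambda(L,\kappa)^{1/3}\}\big\rfloor .$$
If $c$ is small, then $N\ge1$ and $N^3\sim\min\{K,\Lambda(L,\kappa)\}$. By (1.1),
$$N^2\le c_2^2L\min\{\sqrt\kappa,L\}\le c_2^2L\sqrt{2q},\qquad N\log(3qN)\le\frac{c_2L}{\log L}\log(L^4)=4c_2L .$$
Thus (4.10) yields $\lambda\ge e^{-L/2}=\sqrt\varepsilon$.

Take $\lfloor K/(2N^3)\rfloor$ widely separated copies of the cluster, and complete them to $K$ functions by distant Gaussians of exponent one. Then $\omega\le\sqrt3$. By (3.2), $V$ has a principal submatrix of order $n\ge KN^3/4$ with all eigenvalues at least $\sqrt\varepsilon/2$.

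By Lemma 2.3, an admissible $W$ of rank at most $n/2$ leaves a diagonal entry of at least $\sqrt\varepsilon/4$ and a trace of at least $K\sqrt\varepsilon/16$. For small $c$, this violates both (D) and (T). ∎

**Remark 4.4.** Theorem 4.3 concerns the worst case, and special geometries can do much better. If $\ell=0$, $\kappa=1$ and the centres fill a cubic grid, then every product is a multiple of one fixed Gaussian translated to a point of the half-spaced grid. In that case $\operatorname{rank}V\le8K$.

**Remark 4.5.** The upper bound extends to contracted Gaussians. Let each $\varphi_i$ be a combination of $K'$ given primitives (4.1), with coefficients of absolute sum at most $\Gamma$, and let $\omega'$ and $\kappa$ refer to the primitives. The distances in Lemma 4.1 grow by at most the factor $\Gamma^2$. The proof of Theorem 4.2 then gives the entrywise error $\varepsilon\sqrt{\omega\omega'}$ after $\lesssim K+K'\Lambda(\log(\Gamma/\varepsilon),\kappa)$ steps.

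## 5. Applications

### 5.1. Many-electron energies

For orthonormal orbitals, the electron repulsion acts on the fermionic Fock space of the $2K$ spin orbitals as
$$\mathcal U[V]=\frac12\sum_{i,j,k,l}\ \sum_{s,t=\pm1/2}V_{ij,kl}\,a_{is}^\dagger a_{kt}^\dagger a_{lt}a_{js}.$$
Replacing $V$ by $W$ moves each eigenvalue of the discretized Hamiltonian, for any number of electrons, by at most the operator norm $\|\mathcal U[V-W]\|$.

For a symmetric matrix $S$, let $\widehat S=\sum_{i,j,s}S_{ij}a_{is}^\dagger a_{js}$. Diagonalizing $S$ shows that $\|\widehat S\|\le2\|S\|_*$. If $E_{ij,kl}=\sum_r(S_r)_{ij}(S_r)_{kl}$ with symmetric $S_r$, then the anticommutation relations give
$$2\,\mathcal U[E]=\sum_r(\widehat{S_r})^2-\sum_r\widehat{S_r^2}.$$
Both sums are positive semi-definite, and the second has norm at most $2\sum_r\|S_r\|_F^2=2\operatorname{trace}E$. Hence
$$\|\mathcal U[E]\|\le\max\Big\{\tfrac12\Big\|\sum_r(\widehat{S_r})^2\Big\|,\ \operatorname{trace}E\Big\}\le2K\operatorname{trace}E, \tag{5.1}$$
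where the last step uses $\|S\|_*^2\le K\|S\|_F^2$. A suitable auxiliary basis avoids the loss of the factor $K$.

**Theorem 5.1.** *Let the orbitals be real, orthonormal and in $H^1(\mathbb R^3)$. For each $m\ge1$, there is an admissible $W$ of rank at most $m$, obtained by density fitting in the Coulomb metric, such that*
$$\|\mathcal U[V]-\mathcal U[W]\|\le8K^2\omega/m .$$

*Proof.* Take $B$, $M$ and $h$ from Lemma 3.1. The covariance operator $\mathbb E[h\otimes h]$ on $\mathcal C$ has trace one. Let $\Pi$ project onto its $m$ leading eigenvectors, and let $W$ be the Gram matrix of the $\Pi(\varphi_i\varphi_j)$.

Choose an orthonormal basis $(e_r)$ of the span of the $(I-\Pi)(\varphi_i\varphi_j)$. Then $E=V-W$ has the above form with
$$S_r=B\,\mathbb E[M\,(h,e_r)_C].$$
On the range of $I-\Pi$, the covariance operator has norm at most $1/m$. By duality,
$$\sum_r\big|\mathbb E[\xi\,(h,e_r)_C]\big|^2\le\frac1m\,\mathbb E|\xi|^2$$
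for every square-integrable random variable $\xi$. Summing over coordinates extends this to vector-valued $\xi$.

The choice $\xi=M$ gives $\operatorname{trace}E\le B^2/m$. The choice $\xi=\widehat M\Psi$, with a unit vector $\Psi$ in Fock space, gives $\sum_r\|\widehat{S_r}\Psi\|^2\le4B^2/m$. The first inequality in (5.1) now yields $\|\mathcal U[E]\|\le2B^2/m$. ∎

For Gaussians, the Cholesky decomposition itself controls the absolute error.

**Corollary 5.2.** *Let the overlap matrix of the Gaussians* (4.1) *have smallest eigenvalue $\sigma>0$, and let $0<\varepsilon\le e^{-3}$. After*
$$m\lesssim K\Lambda\big(\log(K/(\sigma\varepsilon)),\kappa\big)$$
*steps of the diagonal rule, followed by transformation to an orthonormal basis of their span, the error of the Hamiltonian has operator norm at most $\varepsilon\omega$. Here $\omega$ refers to the Gaussians.*

*Proof.* Apply Theorem 4.2 with the tolerance $\delta=\varepsilon\sigma^2/(2K^3)$ in (D). The remainder $E$ then has trace at most $K^2\delta\omega$. An orthonormalizing matrix $Q$ satisfies $\|Q\|_2^2=1/\sigma$. The transformed remainder $(Q\otimes Q)E(Q\otimes Q)^T$ therefore has trace at most $\sigma^{-2}K^2\delta\omega$, and (5.1) gives the claim. ∎

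### 5.2. Tensor hypercontraction

A tensor hypercontraction of rank $m$ is an approximation of the form
$$\widetilde V_{ij,kl}=\sum_{r,s=1}^mx_{ir}x_{jr}\,Z_{rs}\,x_{ks}x_{ls}, \tag{5.2}$$
see [10, 17]. Cost estimates for quantum simulations of molecules [14] use the numerical observation that $m$ is nearly linear in $K$. Notice that the Gram matrix of any functions $\sum_{r\le m}x_{ir}x_{jr}\zeta_r$, with $\zeta_r\in\mathcal C$, has the form (5.2).

**Theorem 5.3.** *Let $0<\varepsilon\le e^{-3}$.*

1. *For real orthonormal orbitals in $H^1(\mathbb R^3)$, there is an approximation* (5.2) *with $m\lesssim K/\varepsilon^2$ and $\|V-\widetilde V\|_*\le\varepsilon K\omega$.*
2. *For the Gaussians* (4.1), *there is an approximation* (5.2) *with $m\lesssim K\Lambda(\log(K/\varepsilon),\kappa)$ and entrywise error at most $\varepsilon\omega$. Its factors are point values $x_{ir}=\varphi_i(y_r)$.*

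*Proof.* For the first claim, we use Maurey's sampling argument [19]. With $D(x,y)=\sum_i\varphi_i(x)\varphi_i(y)$, the Cauchy–Schwarz and Hardy inequalities give
$$\|F\|_F^2=\operatorname{trace}V=\iint\frac{D(x,y)^2}{|x-y|}\,dx\,dy\le2\|D\|_{L^2}\|\nabla_xD\|_{L^2}=2K\omega .$$
Replace the expectation in (3.3) by the mean of $n=\lceil64K/\varepsilon^2\rceil$ independent samples. The resulting factor $\widetilde F$ satisfies $\mathbb E\|F-\widetilde F\|_F^2\le B^2/n$. For some realization, therefore,
$$\eta:=\|F-\widetilde F\|_F\le\varepsilon\sqrt{K\omega}/4 .$$
Each sample of $M$ is a combination of two symmetric matrices of rank one. Hence $\widetilde V=\widetilde F^*\widetilde F$ has the form (5.2) with $m=2n$, and
$$\|V-\widetilde V\|_*\le\eta\,(2\|F\|_F+\eta)\le\varepsilon K\omega .$$

For the second claim, we interpolate at points of nearly maximal determinant. Let $X$ be the span of the functions $f_{ij}$ from Lemma 4.1, and let $m=\dim X\le K^2$. Put $\chi=\sum_i\chi_i$. By (4.3) and Lemma 4.1, the quotient $f/\chi$ is bounded for each $f\in X$.

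For a basis $\psi_1,\dots,\psi_m$ of $X$, choose points $y_1,\dots,y_m$ at which $|\det[\psi_s(y_r)/\chi(y_r)]|$ is at least half its supremum. By Cramer's rule, the Lagrange functions $\zeta_r\in X$ for these points satisfy $|\zeta_r|\le2\chi/\chi(y_r)$. Since interpolation reproduces $X$, Lemma 4.1 implies
$$\Big|\varphi_i\varphi_j-\sum_{r=1}^m\varphi_i(y_r)\varphi_j(y_r)\zeta_r\Big|\lesssim(1+2m)\,e^{-L}\chi .$$
The Coulomb norm of this error is $\lesssim K^3e^{-L}\sqrt\omega$, while $\|\varphi_i\varphi_j\|_C\le2K\sqrt\omega$ by (3.4). Take $L=\log(K^4/\varepsilon)+C$ with $C$ sufficiently large. Then the Gram matrix of the interpolants has the required accuracy and rank. ∎

## References

[1] N. H. F. Beebe and J. Linderberg. Simplifications in the generation and transformation of two-electron integrals in molecular calculations. *Int. J. Quantum Chem.* 12 (1977), 683–705.

[2] Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. *Comm. Pure Appl. Math.* 78 (2025).

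[3] R. DeVore, G. Petrova, and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.* 37 (2013), 455–466.

[4] R. DeVore and V. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.* 5 (1996), 173–187.

[5] E. N. W. Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633, 2026.

[6] J. Gauss et al. Use of Cholesky decomposition in the CFOUR program package. arXiv:2609.00306, 2026.

[7] M. A. Gilles. Convergence rates for pivoted QR and LU. arXiv:2607.26863, 2026.

[8] H. Harbrecht, M. Peters, and R. Schneider. On the low-rank approximation by the pivoted Cholesky decomposition. Preprint 76, DFG-SPP 1324; *Appl. Numer. Math.* 62 (2012), 428–440.

[9] M. Häser and R. Ahlrichs. Improvements on the direct SCF method. *J. Comput. Chem.* 10 (1989), 104–111.

[10] E. G. Hohenstein, R. M. Parrish, and T. J. Martínez. Tensor hypercontraction density fitting. I. *J. Chem. Phys.* 137 (2012), 044103.

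[11] V. Khoromskaia and B. N. Khoromskij. Tensor numerical methods in quantum chemistry: from Hartree–Fock to excitation energies. *Phys. Chem. Chem. Phys.* 17 (2015), 31491–31509.

[12] V. Khoromskaia, B. N. Khoromskij, and R. Schneider. Tensor-structured factorized calculation of two-electron integrals in a general basis. *SIAM J. Sci. Comput.* 35 (2013), A987–A1010.

[13] H. Koch, A. Sánchez de Merás, and T. B. Pedersen. Reduced scaling in electronic structure calculations using Cholesky decompositions. *J. Chem. Phys.* 118 (2003), 9481–9484.

[14] J. Lee et al. Even more efficient quantum computations of chemistry through tensor hypercontraction. *PRX Quantum* 2 (2021), 030305.

[15] J. Lu, C. D. Sogge, and S. Steinerberger. Approximating pointwise products of Laplacian eigenfunctions. arXiv:1811.10447, 2018.

[16] J. Lu and S. Steinerberger. On pointwise products of elliptic eigenfunctions. arXiv:1810.01024, 2018.

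[17] J. Lu and L. Ying. Compression of the electron repulsion integral tensor in tensor hypercontraction format with cubic scaling cost. *J. Comput. Phys.* 302 (2015), 329–335.

[18] A. Oszmian and M. Lesiuk. On the effective rank of canonical polyadic decomposition of electron repulsion integrals. arXiv:2605.14608, 2026.

[19] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique, Exp. V.
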